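\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for CVaR Policy Gradient in MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A constraint on conditional value-at-risk (CVaR) is a common way to control large losses in a Markov decision process. Chow and Ghavamzadeh proposed a three time-scale policy gradient algorithm for this problem and stated that it converges almost surely to a local saddle point of the Lagrangian. As printed, the statement is false: its proof relies on stability properties that do not follow from its assumptions. In this paper, we prove the same conclusion under a weaker, local form of those properties. The proof is elementary. It works with the iterates directly, and its only probabilistic tool is the convergence of $L^2$-bounded martingales. We also give two one-step counterexamples to the printed statement.
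\end{abstract}

\section{Introduction}

A policy with a small expected cost in a Markov decision process (MDP) may still incur a very large cost on some trajectories. One remedy is to minimize the expected cost subject to a bound on the \emph{conditional value-at-risk} (CVaR)~\cite{RU}. Chow and Ghavamzadeh~\cite{CG} attack the Lagrangian of this problem with a policy gradient algorithm that updates a quantile estimate, a policy, and a multiplier at three different speeds. Their main theorem~\cite[Appendix~A.3]{CG} asserts that the policy and the multiplier converge almost surely to a local saddle point, provided that the limiting multiplier is below its cap $\lambda_{\max}$.

Their proof, like that of the journal version~\cite{CGJP}, uses the ordinary differential equation (ODE) method. It combines stochastic approximation for differential inclusions, two invariance principles, an envelope theorem, and Borkar's two time-scale theorem~\cite[Chapter~6]{B08}. Prashanth~\cite{P} and Tessler et al.~\cite{TMM} analyze related algorithms by the same method. Borkar's theorem requires a globally asymptotically stable equilibrium on each time-scale. Ramaswamy and Bhatnagar~\cite{RB} relax this to globally attracting sets. Borkar~\cite{B24} removes the requirement, but then obtains convergence only to a chain transitive set of a differential inclusion.

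In this paper, we replace the ODE method by a direct study of the limit points at which the Lagrangian is \emph{largest}. One lemma, applied first to the quantile and then to the policy, shows that these points are stationary. If they are local minima, the Lagrangian cannot fall away from its largest limiting value, because below that value the multiplier is pulled back. A counting argument then gives convergence of the policy. The three time-scales and all the projections are handled by a single inequality.

We do not prove the theorem of~\cite{CG} word for word, because it is false (Section~\ref{sec:examples}). We add the hypothesis that the stationary points at which the iterates accumulate are strict local minima. For convergence of the multiplier to a single value, we also need the multiplier to be unique. Both conditions follow from the hypotheses of Borkar's theorem, which the original proof invokes without establishing them (Remark~\ref{rem:compare}).

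Some of our tools are old. Lemma~\ref{lem:dist} is the classical distance inequality for projected stochastic gradients. Lemma~\ref{lem:top} adapts to several time-scales the level-crossing argument of Nurminskii~\cite{Nu} and of Ermoliev and Norkin~\cite{EN}, and its hypothesis is one half of Norkin's generalized differentiability~\cite{No}. On a single time-scale, stationarity of limit points with extremal value is also known from the differential inclusion approach; see, e.g., Le~\cite{Le}. We have not found our treatment of the multiplier and of policy convergence (Steps~3--5) in earlier work.

\section{Preliminaries}

Consider an MDP with finitely many states and actions, initial state $x^0$, costs $|c(x,a)|\le C_{\max}$, and discount factor $\gamma\in(0,1)$. The policy $\mu(a|x;\theta)$ has its parameter in a compact convex set $\Theta\subset\mathbb{R}^{\kappa_1}$. A trajectory $\xi=(x_0,a_0,\ldots,x_T)$ runs from $x^0$ until it reaches a terminal state. We write $\PP_\theta(\xi)$ for its probability. Its loss and its score are
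\[
D(\xi)=\sum_{k=0}^{T-1}\gamma^kc(x_k,a_k),\qquad
\nabla_\theta\log\PP_\theta(\xi)=\sum_{k=0}^{T-1}\nabla_\theta\log\mu(a_k|x_k;\theta).
\]
The loss lies in $I=[-\frac{C_{\max}}{1-\gamma},\frac{C_{\max}}{1-\gamma}]$. For a confidence level $\alpha\in(0,1)$, put
\[
V(\theta)=\E_\theta[D],\qquad
H(\theta,\nu)=\nu+\frac{1}{1-\alpha}\E_\theta\big[(D-\nu)^+\big],\qquad
R(\theta)=\min_{\nu\in I}H(\theta,\nu).
\]
The function $H(\theta,\cdot)$ is convex. Rockafellar and Uryasev~\cite{RU} showed that it is minimized at the value-at-risk $\mathrm{VaR}_\alpha(\theta)=\min\{t:\PP_\theta(D\le t)\ge\alpha\}$, and that $R(\theta)$ is the CVaR of $D$.

\section{The CVaR-Constrained Problem}

Given a tolerance $\beta$, the problem is
\begin{equation}\label{eq:problem}
\min_{\theta\in\Theta}V(\theta)\qquad\text{subject to}\qquad R(\theta)\le\beta .
\end{equation}
Let $h=H-\beta$ and $\Lambda=[0,\lambda_{\max}]$. For $z=(\theta,\nu,\lambda)\in\Theta\times I\times\Lambda$, the Lagrangian and its minimum over $\nu$ are
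\[
L(z)=V(\theta)+\lambda h(\theta,\nu),\qquad
F(\theta,\lambda)=\min_{\nu\in I}L(\theta,\nu,\lambda)=V(\theta)+\lambda\big(R(\theta)-\beta\big).
\]
As in~\cite{CG}, $z$ is a \emph{local saddle point} if
\begin{equation}\label{eq:saddle}
L(\theta',\nu',\lambda)\ \ge\ L(\theta,\nu,\lambda)\ \ge\ L(\theta,\nu,\lambda')
\end{equation}
for all $(\theta',\nu')\in\Theta\times I$ near $(\theta,\nu)$ and all $\lambda'\in\Lambda$. We call $\lambda$ a \emph{multiplier of} $\theta$ if $(\theta,\mathrm{VaR}_\alpha(\theta),\lambda)$ is a local saddle point.

We call $z$ a \emph{(strict) local minimum} if $\theta$ is a (strict) local minimizer of $F(\cdot,\lambda)$ on $\Theta$. We call $z$ \emph{stationary} if, for every $v\in\Theta$, some minimizer $\nu'$ of $L(\theta,\cdot,\lambda)$ satisfies
\[
\ip{\nabla_\theta L(\theta,\nu',\lambda)}{v-\theta}\ge0 .
\]
When the minimizer is unique or $\lambda=0$, this says exactly that $\theta$ is an equilibrium of the projected gradient ODE of~\cite{CG}. The definition also covers the kinks of $F$, which occur because the loss is discrete.

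\section{Convergence of the Trajectory-based Policy Gradient Algorithm}

At iteration $i$, the algorithm of~\cite{CG} draws $N$ fresh trajectories from $\PP_{\theta_i}$. With $\widehat\E_i$ denoting the average over them and $\Gamma$ the Euclidean projection, it sets
\begin{align*}
\nu_{i+1}&=\Gamma_I\Big[\nu_i-\zeta_3(i)\,\lambda_i\Big(1-\tfrac{1}{1-\alpha}\widehat\E_i\big[\mathbf 1\{D\ge\nu_i\}\big]\Big)\Big],\\
\theta_{i+1}&=\Gamma_\Theta\Big[\theta_i-\zeta_2(i)\,\widehat\E_i\Big[\nabla_\theta\log\PP_{\theta_i}(\xi)\Big(D+\tfrac{\lambda_i}{1-\alpha}(D-\nu_i)^+\Big)\Big]\Big],\\
\lambda_{i+1}&=\Gamma_\Lambda\Big[\lambda_i+\zeta_1(i)\Big(\nu_i-\beta+\tfrac{1}{1-\alpha}\widehat\E_i\big[(D-\nu_i)^+\big]\Big)\Big].
\end{align*}
An outer loop doubles $\lambda_{\max}$ if $\lambda_i\to\lambda_{\max}$. Like the original theorem, ours concerns a run with fixed $\lambda_{\max}$.

Let $\Omega$ be the set of limit points of $z_i=(\theta_i,\nu_i,\lambda_i)$. A limit point is \emph{highest} if it maximizes $L$ over $\Omega$.

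\begin{theorem}\label{thm:main}
Under the standing assumptions (A1)--(A3) of Appendix~\ref{app:ass}, almost every run has the following properties.
\begin{enumerate}
\item[(i)] $L=F$ at every limit point, and every highest limit point is stationary.
\item[(ii)] If every stationary limit point is a local minimum, then $L(z_i)$ converges, all limit points are local minima, and at least one of them is a local saddle point.
\item[(iii)] If every stationary limit point is a strict local minimum, then $\theta_i$ converges to a point $\theta^*$. With $\nu^*=\mathrm{VaR}_\alpha(\theta^*)$, the triple $(\theta^*,\nu^*,\lambda^*)$ is a local saddle point for every limit point $\lambda^*$ of $\{\lambda_i\}$. In particular, $(\theta_i,\lambda_i)$ converges if $\theta^*$ has only one multiplier. If $\lambda^*<\lambda_{\max}$, then $\theta^*$ is feasible and locally optimal for~\eqref{eq:problem}.
\end{enumerate}
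\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{app:proof}.
\end{proof}

\begin{remark}\label{rem:compare}
Part~(iii) gives the full conclusion of~\cite{CG} whenever the appeal to Borkar's theorem made there is legitimate. That appeal needs a single-valued quantile $\nu^*(\theta)$, a globally asymptotically stable equilibrium $\theta^*(\lambda)$ of the $\theta$-ODE, Lipschitz continuity of both maps, and a globally asymptotically stable equilibrium of the $\lambda$-ODE. In that situation $F(\cdot,\lambda)$ has only one stationary point. Since global minimizers are stationary, this point is the unique global minimizer, and hence a strict one. Every multiplier is an equilibrium of the $\lambda$-ODE, so the multiplier is unique as well. Theorem~\ref{thm:main} asks for less: it allows many local minima and a discontinuous quantile, and it constrains only the points at which the run accumulates.
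\end{remark}

\section{Counterexamples}\label{sec:examples}

We now show that some added hypothesis is unavoidable. In both examples the agent takes one action and terminates, and $\alpha=\gamma=\frac12$, $C_{\max}=1$, so that $I=[-2,2]$. The policies are smooth and positive on $\Theta$, and the constraint is strictly feasible.\footnote{The assumptions of~\cite{CG} also include an irreducible and aperiodic chain. Alongside an absorbing state, this can only refer to the chain with restarts. It holds here if the terminal state returns to $x^0$ with probability $\frac12$.}

\paragraph{Example 1 ($\lambda_i$ converges below the cap, but no saddle point is approached).}
Let $\Theta=[-1,1]$, $\beta=5$, and $\lambda_{\max}=1$. Two actions have costs $1$ and $0$, and the first is chosen with probability $\frac12+\frac14\theta^3$. Since $\nu+2(D-\nu)^+\le4$, we have $\lambda_{i+1}\le(\lambda_i-\zeta_1(i))^+$, and so $\lambda_i\to0<\lambda_{\max}$.

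The score is at most $3\theta^2$ in absolute value, and it is multiplied by at most $7$. Hence $|\theta_{i+1}-\theta_i|\le21\zeta_2(i)\theta_i^2$. If $\theta_0>0$ and all $\zeta_2(i)<\frac1{21}$, then $\theta_i>0$ for all $i$ on every run. But $L(\theta,\nu,0)=\frac12+\frac14\theta^3$ is locally minimized only at $\theta=-1$. Thus no limit point is a local saddle point. No limiting policy is locally optimal either, so the example also contradicts~\cite[Theorem~7]{CGJP}.

\paragraph{Example 2 (no local saddle point exists).}
Let $\Theta=[0.1,0.3]$, $\beta=0.4$, and $\lambda_{\max}\ge1$. Three actions have costs $1,-1,0$ and probabilities $\theta$, $\theta+\theta^2$, $1-2\theta-\theta^2$. The first two probabilities are below $\frac12$, so $\nu=0$ is the only minimizer of $H(\theta,\cdot)$, and
\[
F(\theta,\lambda)=-\theta^2+\lambda(2\theta-0.4).
\]
Suppose $(\theta,\nu,\lambda)$ satisfies~\eqref{eq:saddle}. By convexity in $\nu$, either $\lambda=0$ or $\nu=0$. In both cases $L(\cdot,\nu,\lambda)=F(\cdot,\lambda)$ is strictly concave, so $\theta$ is an endpoint of $\Theta$. If $\theta=0.3$, the right inequality in~\eqref{eq:saddle} forces $\lambda=\lambda_{\max}$, and then $F(\cdot,\lambda)$ is strictly increasing. If $\theta=0.1$, it forces $\lambda=0$, and then $F(\cdot,\lambda)$ is strictly decreasing. Both cases contradict the left inequality. This is an ordinary duality gap, and no choice of initial point or step sizes can remove it.

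The exception $\lambda_i\to\lambda_{\max}$ does not rescue the statement, since it has probability zero. On such a run, Theorem~\ref{thm:main}(i) would put the highest limit point at $\theta=0.1$, the only stationary point of the increasing function $F(\cdot,\lambda_{\max})$. Then $(\theta_i,\nu_i)\to(0.1,0)$ and $h(\theta_i,\nu_i)\to-0.2$. This contradicts~\eqref{eq:dual} below with $v=0$ and $m\to\infty$.

\section{Conclusions and Future Work}

We gave an elementary convergence proof for the CVaR policy gradient algorithm, under a local form of the stability on which the original proof depends, and showed that the statement fails without an added hypothesis. Two questions that we have not addressed are: \textbf{1)} which policy classes guarantee the hypothesis of Theorem~\ref{thm:main}(iii), and \textbf{2)} whether the critic in the actor-critic algorithms of~\cite{CG} admits an equally direct analysis (see Remark~\ref{rem:bias} for the actor).

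\begin{thebibliography}{99}\small
\bibitem{B08} V.~S. Borkar. \emph{Stochastic Approximation: A Dynamical Systems Viewpoint}. Cambridge University Press, 2008.
\bibitem{B24} V.~S. Borkar. Stochastic approximation with two time scales: the general case. arXiv:2412.19872.
\bibitem{CG} Y.~Chow and M.~Ghavamzadeh. Algorithms for CVaR optimization in MDPs. \emph{Advances in Neural Information Processing Systems}, 3509--3517, 2014. Full version: arXiv:1406.3339.
\bibitem{CGJP} Y.~Chow, M.~Ghavamzadeh, L.~Janson, and M.~Pavone. Risk-constrained reinforcement learning with percentile risk criteria. \emph{Journal of Machine Learning Research}, 18:1--51, 2018.
\bibitem{EN} Y.~M. Ermoliev and V.~I. Norkin. Stochastic generalized gradient method for solving nonconvex nonsmooth stochastic optimization problems. \emph{Cybernetics and Systems Analysis}, 34(2):196--215, 1998.
\bibitem{Le} T.~Le. Nonsmooth nonconvex stochastic heavy ball. arXiv:2304.13328.
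\bibitem{No} V.~I. Norkin. Generalized-differentiable functions. \emph{Kibernetika}, 1980.
\bibitem{Nu} E.~A. Nurminskii. \emph{Numerical Methods for Solving Deterministic and Stochastic Minimax Problems} (in Russian). Naukova Dumka, Kiev, 1979.
\bibitem{P} L.~A. Prashanth. Policy gradients for CVaR-constrained MDPs. \emph{Algorithmic Learning Theory}, 2014. arXiv:1405.2690.
\bibitem{RB} A.~Ramaswamy and S.~Bhatnagar. Stochastic recursive inclusion in two timescales with an application to the Lagrangian dual problem. arXiv:1502.01956.
\bibitem{RU} R.~T. Rockafellar and S.~Uryasev. Conditional value-at-risk for general loss distributions. \emph{Journal of Banking and Finance}, 26:1443--1471, 2002.
\bibitem{TMM} C.~Tessler, D.~J. Mankowitz, and S.~Mannor. Reward constrained policy optimization. arXiv:1805.11074.
\end{thebibliography}

\appendix
\section{Technical Details of the Convergence Analysis}

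\subsection{Assumptions}\label{app:ass}

\noindent\textbf{(A1)} \emph{Each $\mu(a|x;\cdot)$ is positive and continuously differentiable on $\Theta$.}

\smallskip
\noindent\textbf{(A2)} \emph{Each policy is proper: from $x^0$ it reaches a terminal state with probability one.}

\smallskip
\noindent\textbf{(A3)} \emph{The step sizes are deterministic and positive, with $\sum_i\zeta_j(i)=\infty$ and $\sum_i\zeta_j(i)^2<\infty$ for $j=1,2,3$. Moreover, $\zeta_1(i)=o(\zeta_2(i))$ and $\zeta_2(i)=o(\zeta_3(i))$.}

\smallskip
All three come from~\cite{CG}, where positivity is implicit in the use of $\nabla_\theta\log\mu$. We do not need their assumptions that $\nabla_\theta\mu$ is Lipschitz and that the chain is irreducible. Below, $K$ denotes a finite constant that may change from line to line.

\subsection{The Gradient Estimates}

By (A1) and compactness, $\mu$ is bounded away from zero. Hence the score has norm at most $KT$, and the set of reachable states does not depend on $\theta$. By (A2), each reachable state leads to a terminal state within a fixed number of steps, with probability bounded below uniformly in $\theta$. Thus $\PP_\theta(T=t)\le K\rho^t$ for some $\rho<1$.

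There are finitely many trajectories of each length. Grouped by length, the series defining $V$ and $H$, and their termwise $\theta$-gradients, therefore converge uniformly. So $h$, $L$, $F$, and $\nabla_\theta L$ are continuous, and we may differentiate under the expectation.

Let $w$ be any one of $\nu,\theta,\lambda$, with domain $W$ and step size $\zeta$. Its update has the form $w_{i+1}=\Gamma_W[w_i-\zeta(i)G_i]$, and the bounds above give $\sup_i\E\|G_i\|^2<\infty$. Write $h_i=h(\theta_i,\nu_i)$. The conditional mean $g_i$ of $G_i$ given the past is bounded, and in the three cases it satisfies
\[
g_i=\lambda_i\Big(1-\frac{\PP_{\theta_i}(D\ge\nu_i)}{1-\alpha}\Big)\in\partial_\nu L(z_i),\qquad
g_i=\nabla_\theta L(z_i),\qquad
g_i=-h_i ,
\]
where $\partial_\nu$ is the convex subdifferential.

\subsection{Proof of Convergence}\label{app:proof}

We need two lemmas. The first contains all the probability in the proof.

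\begin{lemma}\label{lem:dist}
Almost surely there are numbers $\epsilon_n\to0$ such that, for each of the three variables, all $m\ge n$, and all $v\in W$,
\begin{equation}\label{eq:dist}
\|w_m-v\|^2\le\|w_n-v\|^2+2\sum_{k=n}^{m-1}\zeta(k)\ip{g_k}{v-w_k}+\epsilon_n .
\end{equation}
\end{lemma}

\begin{proof}
Projection onto $W$ does not increase the distance to $v$, so
\[
\|w_{k+1}-v\|^2\le\|w_k-v\|^2+2\zeta(k)\ip{G_k}{v-w_k}+\zeta(k)^2\|G_k\|^2 .
\]
The series $\sum\zeta(k)^2\|G_k\|^2$ has finite expectation. The partial sums of $\sum\zeta(k)(G_k-g_k)$ and $\sum\zeta(k)\ip{G_k-g_k}{w_k}$ are $L^2$-bounded martingales. All three series therefore converge almost surely. Sum the inequality over $n\le k<m$, and use the Cauchy criterion and the boundedness of $W$.
\end{proof}

Fix a run on which~\eqref{eq:dist} holds; the rest of the argument is deterministic. For the multiplier, \eqref{eq:dist} reads
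\begin{equation}\label{eq:dual}
(\lambda_m-v)^2\le(\lambda_n-v)^2+2\sum_{k=n}^{m-1}\zeta_1(k)(\lambda_k-v)h_k+\epsilon_n .
\end{equation}
Taking $v=w_n$ in~\eqref{eq:dist} gives
\begin{equation}\label{eq:slow}
\|w_m-w_n\|^2\le K\sum_{k=n}^{m-1}\zeta(k)+\epsilon_n .
\end{equation}
In particular, $z_{i+1}-z_i\to0$. The compact set $\Omega$ is therefore connected: otherwise the iterates would cross a gap between two of its parts infinitely often, and would accumulate in the gap.

In the second lemma, $w$ is $\nu$ or $\theta$, and $u$ collects the slower variables, so $u=(\theta,\lambda)$ or $u=\lambda$, respectively. Let $\mathcal C$ be the compact set of limit points of $(w_i,u_i,g_i)$.

\begin{lemma}\label{lem:top}
Let $\Phi(w,u)$ be continuous. Suppose that at each limit point $(\bar w,\bar u)$ of $(w_i,u_i)$,
\begin{equation}\label{eq:upper}
\Phi(w,\bar u)-\Phi(\bar w,\bar u)\le\ip{g}{w-\bar w}+o(\|w-\bar w\|)
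\quad\text{as $w\to\bar w$ with $(w,\bar u,g)\in\mathcal C$.}
\end{equation}
If $(w^*,u^*)$ maximizes $\Phi$ among these limit points, then for every $v\in W$ there is a point $(w^*,u^*,g)\in\mathcal C$ with $\ip{g}{v-w^*}\ge0$.
\end{lemma}

\begin{proof}
Suppose this fails for some $v$, and let $d>0$ bound the diameter of $W$. By compactness there is $\kappa>0$ such that
\begin{equation}\label{eq:push}
\ip{g}{v-w}\le-5\kappa d
\end{equation}
at all points of $\mathcal C$ with $(w,u)$ near $(w^*,u^*)$. Put $\Psi(w,u)=\Phi(w,u)-\kappa\|(w,u)-(w^*,u^*)\|$. Among the limit points, $\Psi$ attains its maximum $\Psi^*$ only at $(w^*,u^*)$. So there is $\ell_0<\Psi^*$ such that~\eqref{eq:push} holds at all points of $\mathcal C$ where $\Psi\ge\ell_0$.

\emph{Choosing a level.} Write $\Psi_k=\Psi(w_k,u_k)$. There are levels $\ell_0<\ell<\ell'$ and a sequence of times $n\to\infty$ such that $\Psi_n\to\ell$, and $\Psi_k\ge\ell-o(1)$ from time $n$ for as long as $\Psi_k$ stays below $\ell'$. If $\Psi_k$ converges, take $\ell=\Psi^*$ and any $\ell'>\ell$. If not, take $\max(\ell_0,\liminf\Psi_k)<\ell<\ell'<\Psi^*$, and let $n$ be the last time with $\Psi_n\le\ell$ before a visit to $[\ell',\infty)$; then $\Psi_n\to\ell$ because the increments vanish. Pass to a subsequence along which $(w_n,u_n)\to(\bar w,\bar u)$, so that $\Psi(\bar w,\bar u)=\ell$.

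\emph{Finding a small ball with inward drift.} For $s\in(0,1)$ let
\[
y=\bar w+s(v-\bar w)\in W,\qquad Q=\{w\in W:\|w-y\|\le2sd\}.
\]
Consider $(w,\bar u,g)\in\mathcal C$ with $w\in Q$ and $\Psi(w,\bar u)\ge\ell$. Then $\|w-\bar w\|\le3sd$, and the definition of $\Psi$ gives $\Phi(\bar w,\bar u)-\Phi(w,\bar u)\le3\kappa sd$. By~\eqref{eq:upper} and~\eqref{eq:push}, for small $s$,
\begin{equation}\label{eq:inward}
\ip{g}{y-w}=s\ip{g}{v-w}+(1-s)\ip{g}{\bar w-w}\le-5\kappa sd+3\kappa sd+o(s)<-\kappa sd .
\end{equation}
Fix $s$ so small that~\eqref{eq:inward} holds, $sd<\kappa$, and $\Psi(\cdot,\bar u)<\ell'$ on $Q$.

\emph{The iterates can neither leave the ball nor stay in it.} For large $n$ we have $w_n\in Q$. Let $m>n$ be the first time at which $w_m\notin Q$ or $\tau:=\sum_{k=n}^{m-1}\zeta(k)\ge1$. By~\eqref{eq:slow} and (A3), $u_k\to\bar u$ uniformly over $n\le k<m$. On this range we thus have $\Psi_k<\ell'$ for large $n$, and hence $\Psi_k\ge\ell-o(1)$. So every limit point of these $(w_k,u_k,g_k)$ satisfies~\eqref{eq:inward}, and for large $n$ we get $\ip{g_k}{y-w_k}\le-\kappa sd$ on the whole range. Now~\eqref{eq:dist} gives
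\[
\|w_m-y\|^2\le s^2d^2-2\kappa sd\,\tau+o(1).
\]
If $w_m\notin Q$, the left side exceeds $4s^2d^2$. If $\tau\ge1$, the right side is negative for large $n$. Both cases are impossible.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Write $L_i=L(z_i)$ and $L^*=\limsup L_i=\max_\Omega L$. Steps~1 and~2 prove~(i), Steps~3 and~4 prove~(ii), and Step~5 proves~(iii).

\medskip\noindent\textbf{Step 1 (The $\nu$-update).}
Apply Lemma~\ref{lem:top} with $w=\nu$ and $\Phi=L-F\ge0$. The subgradient inequality passes to limits, so $g\in\partial_\nu L$ at every point of $\mathcal C$. Since $F$ does not depend on $\nu$, this gives~\eqref{eq:upper} with no error term. Let $z$ maximize $\Phi$ on $\Omega$, and let $v$ minimize $L(\theta,\cdot,\lambda)$. With the $g$ supplied by the lemma,
\[
F(\theta,\lambda)=L(\theta,v,\lambda)\ge L(z)+g\,(v-\nu)\ge L(z).
\]
So the maximum of $\Phi$ on $\Omega$ is zero, that is, $L=F$ on $\Omega$.

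\medskip\noindent\textbf{Step 2 (The $\theta$-update).}
Apply Lemma~\ref{lem:top} with $w=\theta$ and $\Phi=F$. Here $\mathcal C$ consists of the points $(\theta,\lambda,\nabla_\theta L(z))$ with $z\in\Omega$. By compactness, it suffices to check~\eqref{eq:upper} along sequences of points $z=(\theta,\nu,\bar\lambda)\in\Omega$ that converge to some $(\bar\theta,\bar\nu,\bar\lambda)\in\Omega$. By Step~1 and the continuity of $\nabla_\theta L$,
\[
F(\theta,\bar\lambda)-F(\bar\theta,\bar\lambda)\le L(\theta,\bar\nu,\bar\lambda)-L(\bar\theta,\bar\nu,\bar\lambda)
=\ip{\nabla_\theta L(z)}{\theta-\bar\theta}+o(\|\theta-\bar\theta\|),
\]
as required. By Step~1, the highest limit points are the maximizers of $F$ on $\Omega$, and the $\nu$-coordinate of any limit point minimizes $L(\theta,\cdot,\lambda)$. The lemma therefore says that every highest limit point is stationary.

\medskip\noindent\textbf{Step 3 (Convergence of the Lagrangian).}
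Assume the hypothesis of~(ii). By Step~2, every highest limit point is a local minimum. Suppose that $\liminf L_i<\ell<L^*$. Take times $n\to\infty$ with $L_n\to L^*$, and let $m$ be the first time after $n$ with $L_m\le\ell$. If $L_k>L^*$ for some $k\in[n,m]$, move $n$ to one step after the last such $k$. The increments vanish, so we still have $L_n\to L^*$, and now
\[
L_k\le L^*\qquad\text{for }n\le k\le m .
\]
Along a subsequence, $z_n$ converges to a highest limit point $(\bar\theta,\bar\nu,\bar\lambda)$. Let $O$ be the interior, relative to $\Theta$, of $\{\theta:F(\theta,\bar\lambda)\ge L^*\}$. Every highest limit point with $\lambda=\bar\lambda$ is a local minimum, so its policy parameter lies in $O$. In particular, $\theta_n\in O$ for large $n$.

Let $p$ be the first time in $(n,m]$ with $\theta_p\notin O$, or $p=m$ if there is none. For $n\le k<p$, since $L$ is affine in $\lambda$,
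\[
(\lambda_k-\bar\lambda)h_k=L_k-L(\theta_k,\nu_k,\bar\lambda)\le L^*-F(\theta_k,\bar\lambda)\le0 .
\]
Hence~\eqref{eq:dual} with $v=\bar\lambda$ gives $\lambda_p\to\bar\lambda$. Along a further subsequence, $z_p\to z'=(\theta',\nu',\bar\lambda)$. Since $\theta_{p-1}\in O$, we have $L(z')\ge F(\theta',\bar\lambda)\ge L^*$. So $z'$ is highest, and $\theta'\in O$. Then eventually $\theta_p\in O$ and $L_p>\ell$, contrary to the definition of $p$. We conclude that $L_i\to L^*$. Every limit point is therefore highest, and so is a local minimum.

\medskip\noindent\textbf{Step 4 (Saddle Point).}
Since $L\ge F$ with equality on $\Omega$, every limit point satisfies the left inequality in~\eqref{eq:saddle}. The right inequality says that $(\lambda'-\lambda)h(\theta,\nu)\le0$ for all $\lambda'\in\Lambda$. It holds at any limit point where $h=0$. If there is no such point, then $h$ has constant sign on the compact connected set $\Omega$, and is bounded away from zero there. Take $v=\lambda_{\max}$ if the sign is positive and $v=0$ if it is negative. Letting $m\to\infty$ in~\eqref{eq:dual} gives $\sum_k\zeta_1(k)|\lambda_k-v|<\infty$. As $\sum_k\zeta_1(k)=\infty$, some limit point has $\lambda=v$, and the right inequality holds there.

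\medskip\noindent\textbf{Step 5 (Convergence of the Policy).}
Assume the hypothesis of~(iii). By Steps~1--3, every limit point is a strict local minimum at which $F=L^*$. We adapt the usual proof that a function has countably many strict local minima. To each $(\theta,\nu,\lambda)\in\Omega$ assign a ball $U\ni\theta$, with rational center and radius, such that $\theta$ is the only minimizer of $F(\cdot,\lambda)$ on $U\cap\Theta$. If two limit points with $\theta\ne\theta'$ receive the same ball, then $F(\theta,\lambda')>L^*=F(\theta,\lambda)$ and $F(\theta',\lambda)>L^*=F(\theta',\lambda')$. That is,
\[
(\lambda'-\lambda)\big(R(\theta)-\beta\big)>0>(\lambda'-\lambda)\big(R(\theta')-\beta\big).
\]
So $R(\theta)-\beta$ and $R(\theta')-\beta$ have opposite signs. Three numbers cannot have pairwise opposite signs, so each ball serves at most two values of $\theta$. The projection of $\Omega$ onto $\Theta$ is thus countable. Being connected, it is a single point $\theta^*$, and $\theta_i\to\theta^*$.

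Let $\lambda^*$ be any limit point of $\{\lambda_i\}$. We have $L(\theta^*,\nu^*,\lambda^*)=F(\theta^*,\lambda^*)=L^*$, and $\theta^*$ locally minimizes $F(\cdot,\lambda^*)$. This gives the left inequality in~\eqref{eq:saddle}. For the right inequality, let $(\theta^*,\nu,\lambda)\in\Omega$ be the saddle point found in Step~4. For all $\lambda'\in\Lambda$,
\[
L(\theta^*,\nu^*,\lambda')\le L(\theta^*,\nu,\lambda')\le L(\theta^*,\nu,\lambda)=L^* .
\]
So $(\theta^*,\nu^*,\lambda^*)$ is a local saddle point.

Finally, let $\lambda^*<\lambda_{\max}$. The choices $\lambda'=\lambda_{\max}$ and $\lambda'=0$ give $R(\theta^*)\le\beta$ and $\lambda^*(R(\theta^*)-\beta)=0$. Every feasible $\theta$ near $\theta^*$ then satisfies $V(\theta)\ge F(\theta,\lambda^*)\ge F(\theta^*,\lambda^*)=V(\theta^*)$.
\end{proof}

\begin{remark}\label{rem:bias}
Steps~1 and~2 use the means $g_i$ only through their limit points. Theorem~\ref{thm:main} therefore holds for any estimates with bounded second moments, provided that the $\lambda$-estimate is unbiased and the biases of the $\nu$- and $\theta$-estimates tend to zero almost surely. The actor-critic analysis in~\cite{CG} proceeds by reducing the actor updates to this form. We have not re-examined that reduction.
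\end{remark}

\end{document}
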